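\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Th}{\hat T_n}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{claimA}{Claim A}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Gram Matrix Estimation on Euclidean Balls:\\ a Counterexample and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Araya Valdivia's \emph{Random Geometric Graphs on Euclidean Balls}. It asserts that, for a Sobolev regular dot product kernel with a spectral gap, $d$ eigenvectors of the adjacency matrix recover the latent Gram matrix at rate $n^{-1/2}$. We show that the theorem is false as stated: unless the odd part of the link function is linear, no choice of eigenvectors is even consistent. The cause is an eigenfunction expansion that does not hold in general. We prove the full conclusion whenever that expansion holds. The rate comes from a bound with explicit constants that is valid for every nonzero eigenvalue of every graphon, with no regularity assumption. The proof of this bound uses only Hoeffding's lemma and the spectral theorem.
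\end{abstract}

\section{Introduction}

In a latent space model each node of a graph carries a hidden point, and a basic task is to recover the geometry of these points from the edges. For points on the sphere, Araya Valdivia and De Castro \cite{AD} estimate the Gram matrix by the projector onto $d$ eigenvectors of the adjacency matrix. The main theorem of \cite{Ara} transfers this estimator to the ball $\B^d$ and bounds its Frobenius error by a multiple of $1/(\Delta^*\sqrt n)$, where $\Delta^*$ is a spectral gap. The proof combines the Bandeira--van Handel inequality, relative concentration bounds for kernel eigenvalues, the matrix Bernstein inequality, estimates for orthogonal polynomials, a Gram--Schmidt construction and two applications of the Davis--Kahan theorem.

Our aim is a simpler proof, but the statement has to be corrected first. The argument in \cite{Ara} starts from the premise that the orthogonal polynomials on $\B^d$ are eigenfunctions of every kernel $f(\langle x,y\rangle)$. This premise is false, and so is the theorem, already for $f(t)=(1+t^3)/2$ (Theorem~\ref{thm:neg}). We therefore cannot prove it as printed. We prove it for every kernel that satisfies the premise (Theorem~\ref{thm:ball}). Above an explicit sample size we need much less: it suffices that the linear functions form an eigenspace with a nonzero eigenvalue.

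The proof has two steps. The sampled eigenfunctions are approximate eigenvectors of the adjacency matrix, because each coordinate of the residual is an average of independent terms. It remains to show that the matrix has no additional eigenvalues nearby, and this is where the heavier tools are normally used. We observe that additional eigenvectors would lift to an approximate eigenfunction orthogonal to the true eigenspace, which the gap forbids. The lift is controlled by counting common neighbours, so only scalar averages are involved.

Several ingredients are known. The estimator is that of \cite{AD,Ara}, and our last step is the residual form of the $\sin\theta$ theorem \cite{DK}. Lifting eigenvectors through the kernel is the Nystr\"om extension, analysed for positive definite kernels in \cite{RBD}; see \cite{BMR} for related column sampling methods for indefinite matrices. Squaring a graph matrix to obtain Frobenius concentration is an idea used in \cite{RCY}. Spectral convergence for general kernels goes back to \cite{Kol,KG}, and \cite[Sec.~3.1]{TC} reviews the summability conditions under which rates are known for indefinite kernels. The closest result without regularity is due to Aalipur \cite{Aal}, who treats simple eigenvalues of arbitrary graphons asymptotically. That work also uses the residual of the sampled eigenfunction, and it localizes the spectrum by finite rank truncation and matrix Bernstein bounds. Proposition~\ref{prop:count} below replaces this localization by a few lines and gives an explicit sample size. For growing dimension, which we do not address, see \cite{MWX,FZ}.

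\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean or $L^2$ norm, $\|\cdot\|_{op}$ for the operator norm and $\|\cdot\|_F$ for the Frobenius (Hilbert--Schmidt) norm. Throughout, $n\ge\max(d,2)$, $\alpha\in(0,1)$ and
\[
\eps:=5\sqrt{\frac{\log(6/\alpha)}{n}} .
\]

\section{Random graphs on the ball}

A graphon on a probability space $(\Omega,\mu)$ is a symmetric measurable map $W:\Omega^2\to[0,1]$. Draw $X_1,\dots,X_n$ independently from $\mu$, and independent uniform variables $U_{ij}=U_{ji}$ on $[0,1]$. The adjacency matrix is $A_{ij}=\mathbf 1\{U_{ij}\le W(X_i,X_j)\}$ for $i\ne j$, with $A_{ii}=0$. We set
\[
\Th=\frac1nA,\qquad T_Wg(x)=\int W(x,y)g(y)\,d\mu(y).
\]
Both are compact self-adjoint operators of norm at most $1$.

On the ball we take $\mu=F_\nu$, the law with density proportional to $(1-\|x\|^2)^{\nu-1/2}$, where $\nu>-\frac12$. Put $\gamma=\nu+\frac{d-1}2$ and $\kappa=2(1+\gamma)>d$. Each coordinate has a density $w(t)$ proportional to $(1-t^2)^{\gamma-1/2}$, with variance $1/\kappa$. Let $\Y_l$ be the space of orthogonal polynomials of degree $l$ for $F_\nu$, of dimension $d_l=\binom{l+d-1}{l}$. Then $\Y_1$ is the space of linear functions, with orthonormal basis $\sqrt\kappa\,x_1,\dots,\sqrt\kappa\,x_d$. The target and the estimator are
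\[
\G^*_{ij}=\frac1n(1-\delta_{ij})\langle X_i,X_j\rangle,\qquad \hat\G=\frac1\kappa\hat V\hat V^T,
\]
where the $d$ columns of $\hat V$ are eigenvectors of $\Th$. This is the normalization of \cite{Ara}, whose constant $\tilde c_\nu$ equals $1$.

For a measurable link function $f:[-1,1]\to[0,1]$ define, as in \cite{Ara},
\[
\lambda_l^*=\int_{-1}^1 f q_l\,w\,dt,\qquad
\Delta^*=\inf_{l\ne1}|\lambda_1^*-\lambda_l^*|,\qquad
R_p^2=\sum_{l\ge0}|\lambda_l^*|^2d_l\big(1+l^p(l+2\gamma)^p\big).
\]
Here $q_l$ is the orthogonal polynomial of degree $l$ for $w$ with $q_l(1)=1$. The link is Sobolev regular of order $p$ if $R_p<\infty$.

\section{Main results}

The statement under study is the following.

\begin{claimA}[{\cite[Thm.~8]{Ara}}]
Let $W(x,y)=f(\langle x,y\rangle)$ on $(\B^d,F_\nu)$. Suppose that $\Delta^*>0$ and that $R_p<\infty$ for some $p>2\nu-1+\frac{5d}2$. Then, with probability at least $1-\alpha$, some $d$ eigenvectors of $\Th$ give $\|\G^*-\hat\G\|_F\le C/(\Delta^*\sqrt n)$, where $C$ does not depend on $n$.
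\end{claimA}

However the eigenvectors are chosen and normalized, $\hat\G$ commutes with $\Th$. This alone rules out consistency for most links.

\begin{theorem}\label{thm:neg}
Let $W(x,y)=f(\langle x,y\rangle)$ on $(\B^d,F_\nu)$, and suppose that $f(t)-f(-t)$ is not almost everywhere equal to a multiple of $t$. Then there is $c>0$ such that, with probability tending to one, $\|\G^*-H\|_F\ge c$ for every matrix $H$ commuting with $\Th$.
\end{theorem}

For a counterexample to Claim A take $d=3$, $\nu=\frac12$ and $f(t)=(1+t^3)/2$. Then $w(t)=\frac34(1-t^2)$, $q_1(t)=t$ and $q_3(t)=(7t^3-3t)/4$. The only nonzero coefficients are
\[
\lambda_0^*=\tfrac12,\qquad\lambda_1^*=\tfrac3{70},\qquad\lambda_3^*=\tfrac1{105}.
\]
Thus $\Delta^*=\frac1{30}$ and $R_p<\infty$ for every $p$, while by Theorem~\ref{thm:neg} the error stays bounded away from zero. The theorem also applies to the threshold and logistic links simulated in \cite{Ara}.

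Our positive result is stated precisely in Section~\ref{sec:gap}.

\begin{theorem}[Informal version]
If the linear functions form an eigenspace of $T_W$ for a nonzero eigenvalue with gap $\Delta$, then $d$ eigenvectors of $\Th$ estimate $\G^*$ at rate $1/(\Delta\sqrt n)$. No regularity of $W$ is required.
\end{theorem}

All proofs are in Appendix~\ref{app:proofs}.

\section{Graphon eigensystem}

The premise of \cite[Eq.~(5)]{Ara} is that
\begin{equation}\label{eq:D}
T_Wg=\lambda_l^*g\qquad\text{for all }l\ge0\text{ and }g\in\Y_l.\tag{D}
\end{equation}
For $l=0$ this would force the degree function $T_W1$ to be constant, which on the ball it usually is not. For $l=1$ we have the following criterion.

\begin{lemma}\label{lem:linear}
For $W(x,y)=f(\langle x,y\rangle)$, the space $\Y_1$ is invariant under $T_W$ if and only if $f(t)-f(-t)$ is almost everywhere equal to a multiple of $t$. In that case $T_W$ acts on $\Y_1$ as multiplication by $\lambda_1^*$.
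\end{lemma}

For $\nu>0$, the graphon that does satisfy \eqref{eq:D} is Xu's convolution kernel (see Theorem~\ref{thm:xu})
\begin{equation}\label{eq:conv}
W_f^\circ(x,y)=c_\nu\int_{-1}^1f\Big(\langle x,y\rangle+t\sqrt{1-\|x\|^2}\sqrt{1-\|y\|^2}\Big)(1-t^2)^{\nu-1}dt,
\end{equation}
where $c_\nu^{-1}=\int_{-1}^1(1-t^2)^{\nu-1}dt$. It equals $f(\langle x,y\rangle)$ when $f$ is affine or $\|x\|=1$. So the Funk--Hecke identity used in \cite{Ara} holds on the boundary sphere, but in general not inside the ball.

\subsection{Eigenvalues and eigenvectors}

Let $W$ now be any graphon on any probability space. Fix orthonormal functions $\phi_1,\dots,\phi_d\in L^2(\mu)$ with $|\phi_a|\le M$; necessarily $M\ge1$. Define the $n\times d$ matrices $\Phi,\Psi$ and the operator $S:L^2(\mu)\to\R^n$ by
\[
\Phi_{ia}=\frac{\phi_a(X_i)}{\sqrt n},\qquad
\Psi_{ia}=\frac{T_W\phi_a(X_i)}{\sqrt n},\qquad
(Sg)_i=\frac{T_Wg(X_i)}{\sqrt n}.
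\]
The adjoint $S^*v=n^{-1/2}\sum_iv_iW(X_i,\cdot)$ lifts vectors to functions. Let $\mathcal E$ be the event on which
\begin{align}
\|\Th^2-SS^*\|_F&\le\eps,\label{E1}\\
\|\Th S-ST_W\|_F&\le\eps,\label{E2}\\
\|\Th\Phi-\Psi\|_F&\le2M\sqrt d\,\eps,\label{E3}\\
\|\Phi^T\Phi-\Id_d\|_F&\le M^2d\,\eps.\label{E4}
\end{align}

\begin{lemma}\label{lem:event}
For every graphon, $\Prob(\mathcal E)\ge1-\alpha$.
\end{lemma}

\subsection{Eigengap condition}\label{sec:gap}

Let $\lambda\ne0$ be an eigenvalue of $T_W$ of multiplicity $d$, and take for $\phi_1,\dots,\phi_d$ an orthonormal basis of its eigenspace. These functions are bounded because $\phi_a=T_W\phi_a/\lambda$, and $\Psi=\lambda\Phi$ almost surely. The gap is
\[
\Delta=\dist\big(\lambda,(\operatorname{spec}T_W\cup\{0\})\setminus\{\lambda\}\big),
\qquad\text{so that}\quad 0<\Delta\le|\lambda|\le1.
\]
Let $\mathcal U$ be the span of the eigenvectors of $\Th$ with eigenvalues in $[\lambda-\frac\Delta2,\lambda+\frac\Delta2]$. We will use the condition
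\begin{equation}\label{eq:n}
n\ge\frac{6400\log(6/\alpha)}{\lambda^2\Delta^2},\qquad\text{that is,}\qquad16\,\eps\le|\lambda|\Delta.
\end{equation}

\begin{proposition}\label{prop:count}
If \eqref{eq:n} holds, then $\dim\mathcal U\le d$ on the event $\mathcal E$.
\end{proposition}

From now on the columns of $\hat V$ are orthonormal eigenvectors for the $d$ eigenvalues of $\Th$ closest to $\lambda$, with ties broken arbitrarily.

\begin{theorem}\label{thm:general}
On the event $\mathcal E\cap\{\dim\mathcal U\le d\}$,
\[
\|\hat V\hat V^T-\Phi\Phi^T\|_F\le\Big(M^2d+\frac{4M\sqrt{2d}}{\Delta}\Big)\eps .
\]
In particular, under \eqref{eq:n} this holds with probability at least $1-\alpha$.
\end{theorem}

On the ball we obtain the corrected form of Claim A.

\begin{theorem}\label{thm:ball}
Let $W$ be a graphon on $(\B^d,F_\nu)$.
\begin{enumerate}
\item[(i)] Suppose that $\Y_1=\ker(T_W-\lambda)$ for some $\lambda\ne0$ and that \eqref{eq:n} holds. Then, with probability at least $1-\alpha$,
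\[
\|\G^*-\hat\G\|_F\le\frac{5(d+6)}{\Delta}\sqrt{\frac{\log(6/\alpha)}n}.
\]
If \eqref{eq:D} holds and $\Delta^*>0$, this applies with $\lambda=\lambda_1^*$ and $\Delta=\Delta^*$.
\item[(ii)] Suppose that $\nu>0$, that \eqref{eq:D} holds, that $\Delta^*>0$, and that $R_p<\infty$ for some $p>2\nu+\frac d2$. Then for every $n$, with probability at least $1-\alpha$,
\[
\|\G^*-\hat\G\|_F\le\frac{C(d,\nu,p)(1+R_p)}{\Delta^*}\sqrt{\frac{\log(6/\alpha)}n}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with Claim A]
The proof in \cite{Ara} also needs $n$ to be large. Its Lemma 6 requires a noise bound of order $n^{-1/2}$ to be smaller than a multiple of $(\Delta^*)^2$, so $n$ must be at least of order $(\Delta^*)^{-4}$. Since $|\lambda|\ge\Delta$, part (i) covers that range up to a constant depending on $\alpha$. Part (ii) serves only to cover the smaller values of $n$ as well. Its condition on $p$ is weaker than that of Claim A, and $\nu>0$ is the range in which \cite[Sec.~2]{Ara} defines the random graph.
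\end{remark}

\begin{remark}[Scope]
By Lemma~\ref{lem:linear}, part (i) applies to every dot product kernel with linear odd part for which $\lambda_1^*$ is a nonzero eigenvalue of multiplicity exactly $d$. The gap must then be measured in the true spectrum of $T_W$. By Theorem~\ref{thm:neg}, linearity of the odd part is necessary.

For other links Theorem~\ref{thm:general} identifies what the eigenvectors do estimate. In our counterexample, write $\langle x,y\rangle^3=\|x\|^3\|y\|^3\cos^3\vartheta$ and expand $\cos^3\vartheta$ in Legendre polynomials. The nonzero eigenvalues of $T_W$ are then seen to be $\frac12,\frac1{30},\frac1{105}$, with multiplicities $1,3,7$. The middle eigenspace is spanned by the functions $\|x\|^2x_a$, so the latent points are recovered with distorted norms.
\end{remark}

\section{Conclusions and future work}

Spectral estimation of an eigenspace at the parametric rate needs only a spectral gap. The geometry decides whether some eigenspace consists of the linear functions. On the sphere, linear functions are eigenfunctions of every dot product kernel, so Theorem~\ref{thm:general} gives the rate $n^{-1/2}$ in the dense model of \cite{AD} under their gap condition alone. On the ball they usually are not eigenfunctions. Estimating $\G^*$ for a general link will require a further step that undoes the radial distortion, such as the row normalization tried empirically in \cite{Ara}. We have not analysed such a step.

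\appendix

\section{Useful results}

Hoeffding's lemma \cite{Hoe} states that $\E e^{s\xi}\le e^{s^2b^2/2}$ for all $s\in\R$ when $\xi$ is centered and $|\xi|\le b$. We use it in an averaged form, which avoids a union bound over entries.

\begin{lemma}\label{lem:avg}
Let $(\Theta,\pi)$ be a probability space and let $Z_\theta=\frac1n\sum_{k=1}^n\xi_{\theta,k}$ be jointly measurable, with $|\xi_{\theta,k}|\le b$. Suppose that for each $\theta$ there is a set $I$ of at most two indices such that, given $(X_i)_{i\in I}$, the variables $(\xi_{\theta,k})_{k\notin I}$ are independent and centered. Then $\|Z\|_{L^2(\pi)}\le\frac45b\,\eps$ with probability at least $1-\alpha/4$.
\end{lemma}

\begin{proof}
Put $Y_\theta=(|Z_\theta|-2b/n)_+$ and $Z'_\theta=\frac1n\sum_{k\notin I}\xi_{\theta,k}$, so that $Y_\theta\le|Z'_\theta|$. Hoeffding's lemma gives $\E e^{sZ'_\theta}\le e^{s^2b^2/(2n)}$. With $\zeta$ an independent standard Gaussian variable,
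\[
\E\exp\frac{nY_\theta^2}{4b^2}\le\E\exp\frac{n(Z'_\theta)^2}{4b^2}
=\E\exp\frac{\sqrt n\,\zeta Z'_\theta}{\sqrt2\,b}\le\E e^{\zeta^2/4}=\sqrt2 .
\]
By Jensen's inequality and Fubini's theorem, the same bound holds with $\int Y_\theta^2\,d\pi$ in place of $Y_\theta^2$. Markov's inequality then gives $\|Y\|_{L^2(\pi)}\le\frac25b\,\eps$ outside an event of probability $\sqrt2\,\alpha/6\le\alpha/4$. Finally, $|Z_\theta|\le Y_\theta+2b/n$ and $2b/n\le\frac25b\,\eps$.
\end{proof}

The next two theorems enter only the example \eqref{eq:conv} and part (ii) of Theorem~\ref{thm:ball}.

\begin{theorem}[Xu]\label{thm:xu}
Let $\nu>0$. The kernel of the orthogonal projection onto $\Y_l$ is
\[
P_l=\frac{l+\gamma}{\gamma}\binom{l+2\gamma-1}{l}W^\circ_{q_l}
\]
\cite{Xu99}, and $W_f^\circ$ satisfies \eqref{eq:D} for every link function $f$ \cite[Sec.~3.2]{Xu05}.
\end{theorem}

\begin{theorem}[{\cite[Cor.~4.4.8]{Ver}, \cite[Thm.~3.5]{Pin}}]\label{thm:std}
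Let $t>0$.
\begin{enumerate}
\item[(a)] Let $Y$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centered and bounded by $1$. Then $\|Y\|_{op}\le C(\sqrt n+t)$ with probability at least $1-4e^{-t^2}$, where $C$ is an absolute constant.
\item[(b)] Let $\xi_1,\dots,\xi_n$ be independent centered vectors of norm at most $b$ in a separable Hilbert space. Then $\|\frac1n\sum_i\xi_i\|\le bt\sqrt{2/n}$ with probability at least $1-2e^{-t^2}$.
\end{enumerate}
\end{theorem}

\section{Proofs}\label{app:proofs}

\subsection{The parametric rate}

\begin{proof}[Proof of Lemma~\ref{lem:event}]
Let $W_2(x,y)=\int W(x,z)W(z,y)\,d\mu(z)\in[0,1]$. The operators $S$ and $ST_W$ have kernels $W(X_i,y)/\sqrt n$ and $W_2(X_i,y)/\sqrt n$, and $(SS^*)_{ij}=W_2(X_i,X_j)/n$. We apply Lemma~\ref{lem:avg} four times, as in the table. Under $\pi$ the discrete indices are uniform and $y$ has law $\mu$.
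\begin{center}
\begin{tabular}{cccccc}
\toprule
&$\theta$&$I$&$\xi_{\theta,k}$&$b$&entry or kernel\\
\midrule
\eqref{E1}&$(i,j)$, $i\ne j$&$\{i,j\}$&$A_{ik}A_{jk}-W_2(X_i,X_j)$&$1$&$Z_\theta/n$\\
\eqref{E2}&$(i,y)$&$\{i\}$&$A_{ik}W(X_k,y)-W_2(X_i,y)$&$1$&$Z_\theta/\sqrt n$\\
\eqref{E3}&$(i,a)$&$\{i\}$&$A_{ik}\phi_a(X_k)-T_W\phi_a(X_i)$&$2M$&$Z_\theta/\sqrt n$\\
\eqref{E4}&$(a,a')$&$\emptyset$&$\phi_a(X_k)\phi_{a'}(X_k)-\delta_{aa'}$&$M^2$&$Z_\theta$\\
\bottomrule
\end{tabular}
\end{center}
Given $(X_i)_{i\in I}$, each $\xi_{\theta,k}$ with $k\notin I$ is a centered function of $(X_k,(U_{ik})_{i\in I})$, and these tuples are independent. By the last column, the left sides of \eqref{E2}, \eqref{E3} and \eqref{E4} equal $\|Z\|_{L^2(\pi)}$ times $1$, $\sqrt d$ and $d$ respectively. In \eqref{E1} the off-diagonal part has norm at most $\|Z\|_{L^2(\pi)}\le\frac45\eps$. The diagonal entries are at most $1/n$ in absolute value, so they add at most $n^{-1/2}\le\frac15\eps$.
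\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
Suppose that $\dim\mathcal U>d$. Then some unit vector $v\in\mathcal U$ has a lift $g=S^*v$ orthogonal to $\phi_1,\dots,\phi_d$. Put $r=(\Th-\lambda)v$. By the definition of the gap and the adjoint of \eqref{E2},
\begin{equation}\label{eq:lift}
\Delta\|g\|\le\|(T_W-\lambda)S^*v\|\le\|S^*r\|+\eps .
\end{equation}
Let $s=\|\Th v\|$. Since $v\in\mathcal U$, we have $s\ge|\lambda|/2\ge\Delta/2$, $\|r\|\le\Delta/2$ and $\|\Th r\|\le s\Delta/2$. Condition \eqref{eq:n} therefore gives $\eps\le s\Delta/8\le s^2/4$. By \eqref{E1}, the numbers $\|S^*u\|^2$ and $\|\Th u\|^2$ differ by at most $\eps\|u\|^2$ for every $u\in\R^n$. Hence
\[
\|g\|^2\ge s^2-\eps\ge\tfrac34s^2,\qquad
\|S^*r\|^2\le\tfrac14\Delta^2(s^2+\eps)\le\tfrac5{16}\Delta^2s^2 .
\]
Dividing \eqref{eq:lift} by $s\Delta$ yields $\frac{\sqrt3}2\le\frac{\sqrt5}4+\frac18$, which is false.
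\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $\hat P=\hat V\hat V^T$. As $\dim\mathcal U\le d$, every eigenvalue of $\Th$ on $\ker\hat P$ is at distance more than $\Delta/2$ from $\lambda$. So \eqref{E3} gives
\[
\tfrac\Delta2\|(\Id-\hat P)\Phi\|_F\le\|(\Th-\lambda)\Phi\|_F\le2M\sqrt d\,\eps .
\]
Expanding the square,
\[
\|\hat P-\Phi\Phi^T\|_F^2=d-2\|\hat P\Phi\|_F^2+\|\Phi^T\Phi\|_F^2
=\|\Phi^T\Phi-\Id_d\|_F^2+2\|(\Id-\hat P)\Phi\|_F^2 .
\]
The bound now follows from \eqref{E4}. The last assertion follows from Lemma~\ref{lem:event} and Proposition~\ref{prop:count}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ball}(i)]
Take $\phi_a=\sqrt\kappa\,x_a$ and $M=\sqrt\kappa$. The matrices $\Phi\Phi^T/\kappa$ and $\G^*$ differ only by the diagonal entries $\|X_i\|^2/n$, so
\begin{equation}\label{eq:diag}
\|\Phi\Phi^T/\kappa-\G^*\|_F\le n^{-1/2}\le\eps/5 .
\end{equation}
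Since $d\le\kappa$ and $\Delta\le1$, Theorem~\ref{thm:general} shows that on $\mathcal E\cap\{\dim\mathcal U\le d\}$
\begin{equation}\label{eq:final}
\|\G^*-\hat\G\|_F\le\Big(d+\frac{4\sqrt2}\Delta+\frac15\Big)\eps\le\frac{(d+6)\,\eps}{\Delta}.
\end{equation}
Under \eqref{eq:n} this event has probability at least $1-\alpha$. If \eqref{eq:D} holds and $\Delta^*>0$, then $\Y_1=\ker(T_W-\lambda_1^*)$ and $\Delta=\Delta^*$, because the spaces $\Y_l$ span $L^2(F_\nu)$ and $\lambda_l^*\to0$.
\end{proof}

\subsection{The obstruction}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
By symmetry about the axis through $x\ne0$,
\[
\int f(\langle x,y\rangle)\,y\,dF_\nu(y)=h(\|x\|)\frac x{\|x\|},\qquad h(r)=\int_{-1}^1f(rt)\,t\,w(t)\,dt .
\]
The $a$-th coordinate of this function is orthogonal to $x_{a'}$ for $a'\ne a$. Hence $\Y_1$ is invariant exactly when, for some $\beta$, we have $h(r)=\beta r$ for almost every $r\in(0,1)$. Put $g(t)=\frac12(f(t)-f(-t))-\beta\kappa t$. The substitution $u=r^2t^2$ gives
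\[
h(r)-\beta r=2\int_0^1g(rt)\,t\,w(t)\,dt=\frac{w(0)}{r^{2\gamma+1}}\int_0^{r^2}g(\sqrt u)\,(r^2-u)^{\gamma-1/2}du .
\]
If $g=0$ almost everywhere, this vanishes and $\beta=h(1)=\lambda_1^*$.

Conversely, suppose that it vanishes for almost every $r$. The last integral is the convolution of $g(\sqrt u)$ with the integrable function $u^{\gamma-1/2}$. Convolve once more with $u^{m-\gamma-3/2}$, where $m>\gamma+\frac12$ is an integer. By the Beta integral, the convolution of $g(\sqrt u)$ with $u^{m-1}$ vanishes on $(0,1)$. Differentiating $m$ times shows that the odd function $g$ is zero almost everywhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
Take $\phi_a=\sqrt\kappa\,x_a$. By Lemma~\ref{lem:linear},
\[
\rho^2:=\sum_a\dist(T_W\phi_a,\Y_1)^2=\sum_a\|T_W\phi_a\|^2-\sum_{a,a'}\langle T_W\phi_a,\phi_{a'}\rangle^2>0 .
\]
The law of large numbers, applied to the $d\times d$ matrices $\Phi^T\Phi$, $\Psi^T\Phi$ and $\Psi^T\Psi$, gives
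\[
\|\Psi\Phi^T-\Phi\Psi^T\|_F^2=2\operatorname{tr}(\Psi^T\Psi\,\Phi^T\Phi)-2\operatorname{tr}\big((\Psi^T\Phi)^2\big)\longrightarrow2\rho^2 .
\]
Lemma~\ref{lem:event} does not require the $\phi_a$ to be eigenfunctions. With $\alpha=1/n$ it shows that $\|\Th\Phi-\Psi\|_F\to0$ in probability. Since $\|\Phi\|_F\le\sqrt\kappa$, the commutator $[\Th,\Phi\Phi^T]=\Th\Phi\Phi^T-\Phi\Phi^T\Th$ has Frobenius norm tending to $\sqrt2\rho$ in probability. If $H$ commutes with $\Th$, then $\|\Th\|_{op}\le1$ and \eqref{eq:diag} give
\[
\|[\Th,\Phi\Phi^T]\|_F=\|[\Th,\Phi\Phi^T-\kappa H]\|_F\le2\kappa\big(\|\G^*-H\|_F+n^{-1/2}\big).
\]
The theorem follows with $c=\rho/(2\kappa)$.
\end{proof}

\subsection{Small sample sizes}

Only the count of eigenvalues has to be redone. We use the signed square root of the kernel, as in \cite{Lei}, and the Bauer--Fike argument \cite{BF}.

\begin{proof}[Proof of Theorem~\ref{thm:ball}(ii)]
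Write $\lambda=\lambda_1^*$ and $\Delta=\Delta^*$. Since $|q_l|\le1$ on $[-1,1]$ \cite[Thm.~7.33.1]{Sze}, Theorem~\ref{thm:xu} gives $P_l(x,x)\le C(\gamma)(1+l)^{2\gamma}$. The condition on $p$ says that $\sum_l(1+l)^{4\gamma-(d-1)-2p}$ converges. By the Cauchy--Schwarz inequality,
\[
K:=\sup_x\sum_l|\lambda_l^*|P_l(x,x)\le C(d,\nu,p)R_p .
\]
Let $(e_k)$ be a union of orthonormal bases of the spaces $\Y_l$, $l\ne1$, and let $\sigma_k$ be the corresponding eigenvalues. Put $\Lambda=\operatorname{diag}(\sigma_k)$, $J=\operatorname{diag}(\operatorname{sign}\sigma_k)$ and $z(x)=(|\sigma_k|^{1/2}e_k(x))_k\in\ell^2$. Then $\|z(x)\|^2\le K$ and $W(x,y)=\lambda\kappa\langle x,y\rangle+\langle z(x),Jz(y)\rangle$ almost everywhere. If $B:\ell^2\to\R^n$ has rows $z(X_i)/\sqrt n$, then almost surely
\[
\Th=\lambda\Phi\Phi^T+BJB^*+N,
\]
where $N_{ij}=(A_{ij}-W(X_i,X_j))/n$ for $i\ne j$ and $|N_{ii}|\le K/n$.

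Apply Theorem~\ref{thm:std}(a) to the off-diagonal part of $nN$, given the latent points. Apply Theorem~\ref{thm:std}(b) to the centered operators $z(X_i)\otimes z(X_i)-|\Lambda|$, whose Frobenius norm is at most $2K$. For an absolute constant $C_0$ we obtain, with probability at least $1-\alpha$,
\[
\eta+\|N\|_{op}\le C_0(1+K)\eps,\qquad\text{where }\eta:=\big\|B^*B-|\Lambda|\big\|_{op}.
\]

Suppose first that $C_0(1+K)\eps<\Delta/2$. If $BJB^*y=\tau y$ with $y\ne0$ and $\tau\ne0$, then $u=JB^*y$ is nonzero and $(\Lambda-\tau)u=J(|\Lambda|-B^*B)u$. Thus every eigenvalue of the symmetric matrix $BJB^*$ is within $\eta$ of $\operatorname{spec}\Lambda\cup\{0\}$, and so at distance at least $\Delta-\eta$ from $\lambda$. For a unit vector $v\in\ker\Phi^T$ it follows that
\[
\|(\Th-\lambda)v\|\ge\Delta-\eta-\|N\|_{op}>\Delta/2 .
\]
Hence $\mathcal U\cap\ker\Phi^T=\{0\}$, so $\dim\mathcal U\le d$. Together with Lemma~\ref{lem:event}, this gives \eqref{eq:final} with probability at least $1-2\alpha$.

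If instead $C_0(1+K)\eps\ge\Delta/2$, then $\|\G^*-\hat\G\|_F\le1+\sqrt d/\kappa\le2\le4C_0(1+K)\eps/\Delta$. Replacing $\alpha$ by $\alpha/2$ completes the proof.
\end{proof}

\end{document}
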